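# A d-wise Independence Theorem for Independent Subspace Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many outputs of a linear mixture of independent sources of dimension at most $d$ ($d\ge2$) must be examined together before a dependence among them shows. For invertible mixing and finite variance the answer is exactly $d$: if any $d$ groups of outputs are independent, then all of them are. This extends Comon's pairwise independence theorem to Independent Subspace Analysis (ISA). The same holds for arbitrary mixing if the tails decay at least like $\exp(-c|x|^\alpha)$ with $\alpha>1$. It fails at $\alpha=1$, where the worst case over $M$ sources is $\log_2M+O_d(\log\log M)$ groups. We also count single coordinates instead of groups. Then $d$ suffice if $\alpha>1+1/d$, while invertible mixtures with exponential tails need exactly $d+1$.

## 1. The ISA Model

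### 1.1 The Equations

Szabó, Póczos and Lőrincz [1] study Independent Process Analysis (IPA), in which one observes a mixture $\mathbf z=\mathbf{As}$ of independent vector autoregressive processes. They pass to innovations, which gives an ISA task, and search for a matrix $\mathbf W$ that makes groups of coordinates of $\mathbf{Wz}$ independent. With $\mathbf B=\mathbf{WA}$, the outputs are

$$\mathbf y=\mathbf{Bs}=\sum_{m=1}^M\mathbf B_m\mathbf s^m\in\mathbb R^n. \tag{1}$$

The *sources* $\mathbf s^m\in\mathbb R^{d_m}$ are mutually independent. A partition $G_1,\dots,G_L$ of $\{1,\dots,n\}$ divides $\mathbf y$ into *groups* $\mathbf y^1,\dots,\mathbf y^L$ of arbitrary sizes.

### 1.2 Assumptions

Throughout, $d\ge2$ and $d_m\le d$ for all $m$. Independent Component Analysis (ICA), where every $d_m=1$, is thus covered by $d=2$. Each result says which of the following conditions it uses.

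- **(I)** $\mathbf s$ is white (zero mean, identity covariance) and $\mathbf B$ is invertible. This is the setting of [1].
- **(T$_\alpha$)** $\mathbb E\exp(c\|\mathbf s\|^\alpha)<\infty$ for some $c>0$.

No densities or genericity are assumed, and Gaussian sources are allowed.

### 1.3 Hidden Dependence

Independence of a family always means mutual independence. We call the groups

- *$k$-wise independent* if every family of at most $k$ groups is independent;
- *independent on $k$ coordinates* if, for every set $S$ of at most $k$ coordinates, the subvectors $\mathbf y_{S\cap G_1},\dots,\mathbf y_{S\cap G_L}$ are independent.

The first property implies the second.

The hardest database in [1] for the pairwise Jacobi method is the *all-$k$-independent* source of [2]. It has $d=k+1$ dependent coordinates, any $d-1$ of which are independent. Is this the worst case? A mixture involves many sources, and their dependences might cancel on every small set of outputs. **Can mixing hide a dependence more deeply than a single source can?**

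The closest earlier results are the following.

- *Scalar sources.* Pairwise independent outputs are independent. Comon [3] derived this from the Darmois–Skitovich theorem. Over finite fields it can fail [4].
- *Vector sources.* The Ghurye–Olkin theorem [5] needs invertible coefficient matrices, and its use in ISA [6] concerns blocks that are invertible or zero. Garrote-López and Stephenson [7, Section 5] note that this route does not extend Comon's theorem to vectors. Gutch and Theis [8] allow singular blocks, but they start from mutually independent outputs.
- *Relaxed sources.* Ribot, Seigal and Zwiernik [9] prove generic identifiability under weaker assumptions on the sources, including $k$-wise independence. Here the sources stay independent and the test on the outputs is weakened.

To our knowledge, no bound independent of $M$ was known for general vector sources, even for $d=2$.

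## 2. The ISA Independence Theorem

**Theorem 1 (Independence theorem for ISA).** *Suppose that either*

*(a) (I) holds, or*

*(b) (T$_\alpha$) holds for some $\alpha>1$, with $\mathbf B$ of any shape and rank.*

*If the groups are $d$-wise independent, then they are independent. In neither case can $d$ be replaced by $d-1$.*

Call a source *irreducible* if no invertible linear map splits it into two independent subvectors. If all sources are irreducible and non-Gaussian, the proof of (a) also shows that each source feeds only one group. For planar sources, then, pairwise independence of the groups already means separation. This justifies, for $d=2$, contrasts that measure only pairwise dependence, such as those discussed in [10, Note 4].

For scalar sources, the Darmois–Skitovich theorem needs neither invertibility nor a tail condition. For vector sources, the two cannot both be dropped.

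**Theorem 2 (Exponential tails).** *Consider models (1) that satisfy (T$_1$), with arbitrary $\mathbf B$.*

*(a) If the $L$ groups are $(L-1)$-wise independent but not independent, then $2^L\le M(L+1)^d$.*

*(b) For every $L\ge3$, this situation occurs with $L$ scalar outputs and $M=L2^{L-2}-1$ sources of dimension at most $2$.*

*Hence the least $k$ for which $k$-wise independence implies independence in all such models with at most $M$ sources is $\log_2M+O_d(\log\log M)$.*

Groups can be large, so it is useful to test single coordinates instead.

**Theorem 3 (Testing coordinates).**

*(a) Under (T$_\alpha$) with $\alpha>1+1/d$, for arbitrary $\mathbf B$, independence on $d$ coordinates implies independence. Here $d-1$ does not suffice.*

*(b) Under (I) and (T$_1$), independence on $d+1$ coordinates implies independence. Here $d$ does not suffice, for any $d\ge2$.*

Put $k=d$ under the assumptions of (a), and $k=d+1$ under those of (b).

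$\Rightarrow$ Grouping steps:

1. Call a set $S$ of at most $k$ coordinates *linked* if $\mathbf y_S$ cannot be divided into two nonempty independent subvectors.
2. Join two coordinates if some linked set contains both.
3. Return the connected components.

**Corollary 4.** *Under either set of assumptions in Theorem 3, these steps return the finest partition of $\mathbf y$ into independent groups.*

*Proof.* Any set of at most $k$ coordinates splits into independent linked sets, and each of these lies in one component. So the components are independent on $k$ coordinates, and Theorem 3 applies. Conversely, a linked set cannot meet two groups of an independent partition. ∎

**Corollary 5 (IPA).** *Let $\mathbf s(t+1)=\mathbf{Fs}(t)+\mathbf e(t)$ be stable and stationary. Let $\mathbf e(t)$ be i.i.d. and white, with independent blocks of dimension at most $d$, and let $\mathbf B$ be invertible. If the groups of $\mathbf y(t)=\mathbf{Bs}(t)$ are $d$-wise independent as processes, then they are independent as processes.*

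*Proof.* We have $\mathbf y(t+1)=\mathbf{Cy}(t)+\mathbf{Be}(t)$, where
$$\mathbf C=\mathbf{BFB}^{-1}=\mathbb E[\mathbf y(t+1)\mathbf y(t)^T]\;\mathbb E[\mathbf y(t)\mathbf y(t)^T]^{-1}.$$
Pairwise independence makes $\mathbf C$ block diagonal. So group $i$ of $\mathbf{Be}(t)$ is a function of the process $\mathbf y^i$, and these groups are independent by Theorem 1(a). The claim follows from $\mathbf y(t)=\sum_{j\ge0}\mathbf C^j\mathbf{Be}(t-1-j)$. ∎

## 3. Tools

Let $\mathbf 1_j$ be the $j$th unit vector, $V_i=\operatorname{span}\{\mathbf 1_j:j\in G_i\}$, and $Q_i$ the coordinate projection onto $V_i$. We abbreviate moment and cumulant generating function to mgf and cgf.

Besides the decomposition of an analytic hypersurface into irreducible components, we use three classical facts.

- *Cousin* [11]: every effective divisor on $\mathbb C^n$ is the zero divisor of an entire function.
- *Hadamard:* if two entire functions of one variable have order at most $\rho$ and the same zeros with multiplicity, then their ratio is $e^q$ for a polynomial $q$ of degree at most $\rho$.
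- *Marcinkiewicz* [12]: if $e^{p}$ is a univariate mgf and $p$ is a polynomial, then $\deg p\le2$.

Studying the summands of a law through the zeros of its mgf is an idea going back to Cramér; see [13].

### 3.1 Zeros of the Generating Function

**Lemma 6.** *Let $\mathbf y=\sum_m\mathbf x^m$, where the $\mathbf x^m$ are independent, satisfy (T$_\alpha$) with $\alpha>1$, and lie in subspaces $U_m\subset\mathbb R^n$ of dimension at most $d$. Suppose that the groups are independent on $d$ coordinates. Then the mgf $\Phi_m$ of $\mathbf x^m$ satisfies*

$$\Phi_m(\zeta)=e^{q_m(\zeta)}\prod_{i=1}^L\Phi_m(Q_i\zeta),\qquad\zeta\in\mathbb C^n, \tag{2}$$

*where $q_m$ is a polynomial of degree at most $\rho=\alpha/(\alpha-1)$ with $q_m(0)=0$. If $U_m\cap V_i=\{0\}$, then the $i$th factor has no zeros.*

*Proof.* By Young's inequality, $\Phi_m$ is entire and $|\Phi_m(\zeta)|\le Ce^{C\|\zeta\|^\rho}$. Let $\Phi=\prod_m\Phi_m$ be the mgf of $\mathbf y$.

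Fix $m$ with $r=\dim U_m\ge1$, the case $r=0$ being trivial. Let the columns of $\mathbf R\in\mathbb R^{n\times r}$ be a basis of $U_m$. Then $\Phi_m(\zeta)=f(\mathbf R^T\zeta)$ with $f$ entire, and the vectors $v_j=\mathbf R^T\mathbf 1_j$ span $\mathbb C^r$.

Let $Z$ be an irreducible component of $\{f=0\}$. The set $T=\{v:Z+\mathbb Cv\subset Z\}$ is a proper subspace of $\mathbb C^r$. Call $j$ *active* if $v_j\notin T$. We claim that all active coordinates lie in one group. Suppose they do not.

*Case 1: there are active $j,l$ in different groups with $v_j,v_l$ linearly independent.* Extend these two vectors to a basis chosen among $v_1,\dots,v_n$, with index set $S$. Since $|S|=r\le d$, we have $\Phi(\zeta)=\prod_i\Phi(Q_i\zeta)$ on $\mathbb C^S$.

The isomorphism $\mathbf R^T:\mathbb C^S\to\mathbb C^r$ pulls $Z$ back to an irreducible hypersurface on which $\Phi$ vanishes. This hypersurface is a component of the zero set of one factor $\Phi(Q_i\zeta)$. It is therefore invariant in all coordinate directions of $S\setminus G_i$. One of $j,l$ lies in $S\setminus G_i$ and so is inactive, a contradiction.

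*Case 2: there is no such pair.* Then all active $v_j$ are parallel, so $T$ is a hyperplane $\ker\ell$, and $Z$ contains a set $\{\ell=c\}$. Take active $j,l$ in different groups. The function
$$\Phi(a\mathbf 1_j+b\mathbf 1_l)=\Phi(a\mathbf 1_j)\Phi(b\mathbf 1_l)$$
vanishes on the line $a\ell(v_j)+b\ell(v_l)=c$. Both coefficients of this line are nonzero, so each factor has at most countably many zeros on it. This contradiction proves the claim.

Thus every component of $\{\Phi_m=0\}$ is a cylinder over the coordinates of one group. Collect these components by group, with multiplicities. Cousin's theorem gives $\Phi_m(\zeta)=e^{g(\zeta)}\prod_ih_i(Q_i\zeta)$ with entire $g,h_i$, and $h_i(0)\ne0$ because $\Phi_m(0)=1$. Hence $\Phi_m(Q_i\zeta)$ and $h_i(Q_i\zeta)$ differ by a zero-free factor. This gives (2) with $q_m$ entire and $q_m(0)=0$. Hadamard's theorem, applied on each line through $0$, shows that the homogeneous terms of $q_m$ of degree above $\rho$ vanish.

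Finally, suppose that the $i$th factor has a zero. Then some $Z$ has all its active coordinates in $G_i$. The real vectors $v_j$, $j\notin G_i$, lie in $T$, so some real $u\ne0$ is orthogonal to them. Then $0\ne\mathbf Ru\in U_m\cap V_i$. ∎

### 3.2 Directions without Zeros

**Lemma 7.** *In the setting of Lemma 6, suppose that $U_m\cap V_i=\{0\}$. Then every cumulant of $\mathbf x^m$ of order at least $3$ that involves a coordinate $j\in G_i$ vanishes.*

*Proof.* The $i$th factor in (2) has no zeros. By Hadamard's theorem on lines, it is the exponential of a polynomial. Hence
$$\Phi_m(\zeta+\tau\mathbf 1_j)=\Phi_m(\zeta)\,e^{p(\tau,\zeta)}$$
for a polynomial $p$ with $p(0,\zeta)=0$.

For real $\zeta$, the function $e^{p(\cdot,\zeta)}$ is the mgf of $x^m_j$ under an exponentially tilted law. By Marcinkiewicz's theorem, $p=a(\zeta)\tau^2+b(\zeta)\tau$, where the polynomials $a,b$ are real on $\mathbb R^n$.

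Now use $|\Phi_m(w)|\le\Phi_m(\operatorname{Re}w)$. For complex $\zeta$ with $\Phi_m(\zeta)\ne0$, it gives
$$\operatorname{Re}\,[a(\zeta)\tau^2+b(\zeta)\tau]\le a(\operatorname{Re}\zeta)(\operatorname{Re}\tau)^2+b(\operatorname{Re}\zeta)\operatorname{Re}\tau+C(\zeta).$$
Large imaginary $\tau$ shows that $\operatorname{Re}a(\zeta)\ge0$. Such $\zeta$ are dense in $\mathbb C^n$, so the polynomial $a$ is constant.

Letting real $\tau\to\pm\infty$ then gives $\operatorname{Re}b(\xi+\mathrm i\eta)=b(\xi)$, first on a dense set and hence for all real $\xi,\eta$. The second-order term in $\eta$ shows that $\nabla^2b=0$. So $\partial_j\log\Phi_m=b$ is affine near $0$, as claimed. ∎

### 3.3 A Tail Estimate

The first step below is a doubling argument of a kind familiar from characterizations of the normal law [14].

**Lemma 8.** *Let $X,X'$ be i.i.d. real variables with $\mathbb E[(X-X')^2\mid X+X']\le C$. Then $X$ satisfies (T$_2$).*

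*Proof.* Put $\Sigma=X+X'$, $\Delta=X-X'$ and $T(r)=\mathbb P(|X|>r)$. Choose $K>0$ with $K^2\ge2C$ and $T(K)\le\frac12$. The conditional Markov inequality gives the middle step in
$$\tfrac12T(2r+2K)\le\mathbb P(|\Sigma|>2r+K)\le2\,\mathbb P(|\Sigma|>2r+K,\ |\Delta|\le K)\le2T(r)^2.$$
Choose $r_0\ge0$ with $4T(r_0)\le\frac12$. Iteration yields $4T\big(2^j(r_0+2K)-2K\big)\le2^{-2^j}$. So $\Psi(\theta)=\log\mathbb Ee^{\theta X}$ is finite near $0$.

If $\Psi(\theta)<\infty$, tilting by $e^{\theta\Sigma}$ keeps $X,X'$ i.i.d. and preserves their conditional law given $\Sigma$. The preceding argument applies to the tilted law, so the interval $\{\Psi<\infty\}$ is open.

On this interval $\Psi''(\theta)=\frac12\mathbb E_\theta\Delta^2\le C/2$, and thus $\Psi(\theta)\le\theta\,\mathbb EX+C\theta^2/4$. By Fatou's lemma the interval is also closed, so it is $\mathbb R$. Chernoff's bound finishes the proof. ∎

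## 4. Proofs

This section proves the implications. The examples showing sharpness are in Section 5.1. Under (T$_1$), the groups are independent exactly when all cumulants involving two or more groups vanish.

### 4.1 Light Tails: Theorems 1(b) and 3(a)

Take $\mathbf x^m=\mathbf B_m\mathbf s^m$, and let $U_m$ be the range of $\mathbf B_m$.

*Theorem 1(b).* Cumulants of $\mathbf y$ involving between $2$ and $d$ groups vanish by hypothesis. Consider one involving more than $d$ groups; its order is at least $3$. Since $\dim U_m\le d$, at most $d$ of the spaces $V_i$ meet $U_m$ nontrivially. By Lemma 7, this cumulant vanishes for each $\mathbf x^m$, and hence for $\mathbf y$. ∎

*Theorem 3(a).* Multiplying (2) over $m$ gives $\Phi(\zeta)=e^{q(\zeta)}\prod_i\Phi(Q_i\zeta)$ with $q(0)=0$ and $\deg q\le\rho<d+1$. Each monomial of $q$ therefore contains at most $d$ variables. By hypothesis, $q$ vanishes on every coordinate subspace of dimension at most $d$. Hence $q=0$. ∎

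### 4.2 Finite Variance: Theorem 1(a)

We isolate the part of the model that is really mixed and show that it has light tails automatically.

The groups are uncorrelated. After whitening each group separately, we may assume that $\mathbf B$ is orthogonal. The ranges $U_m$ of the $\mathbf B_m$ then decompose $\mathbb R^n$ orthogonally. Let $P_m$ be the projection onto $U_m$, so that the vectors $P_m\mathbf y$ are independent. Set
$$K_{mi}=U_m\cap V_i,\qquad N=\Big(\bigoplus_{m,i}K_{mi}\Big)^{\perp},\qquad N_m=N\cap U_m.$$
Each $P_m$ and each $Q_i$ acts on every $K_{m'i'}$ as the identity or as zero. So they all commute with the projection onto $N$. Also $N_m\cap V_i=\{0\}$ for all $m,i$.

Let $\mathbf g$ be the projection of $\mathbf y$ onto $N$. The vectors $P_m\mathbf g\in N_m$ are independent, and the vectors $Q_i\mathbf g$ are $d$-wise independent.

*Step 1: $\mathbf g$ is Gaussian.* Let $\mathbf g'$ be an independent copy, and put $\sigma=\mathbf g+\mathbf g'$ and $\delta=\mathbf g-\mathbf g'$. Exchanging $P_m\mathbf g$ with $P_m\mathbf g'$ for one $m$ preserves the joint law, fixes $\sigma$, and changes only the sign of $P_m\delta$. Cross terms between different sources therefore have zero mean given $\sigma$. Since $I-Q_i$ is injective on every $N_m$, there is $c>0$ with
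$$\mathbb E\big[\|(I-Q_i)\delta\|^2\mid\sigma\big]=\sum_m\mathbb E\big[\|(I-Q_i)P_m\delta\|^2\mid\sigma\big]\ge c\,\mathbb E\big[\|\delta\|^2\mid\sigma\big].$$

Take conditional expectations given $Q_i\sigma$. By pairwise independence, the left side becomes $\sum_{i'\ne i}\mathbb E\|Q_{i'}\delta\|^2\le2n$. Hence $\mathbb E[\delta_j^2\mid\sigma_j]\le2n/c$ for all $j\in G_i$. This holds for every $i$, so $\mathbf g$ satisfies (T$_2$) by Lemma 8.

Apply Lemma 7 to $\mathbf g=\sum_mP_m\mathbf g$ with the subspaces $N_m$. All cumulants of order at least $3$ vanish, so $\mathbf g$ is standard Gaussian on $N$.

*Step 2: the pieces are independent.* Put $\chi(\xi)=e^{\|\xi\|^2/2}\,\mathbb Ee^{\mathrm i\langle\xi,\mathbf y\rangle}$. Say that $\xi$ *meets* group $i$ if $Q_i\xi\ne0$. We know that

1. $\chi(\xi)=\prod_m\chi(P_m\xi)$ for all $\xi$;
2. $\chi(\xi)=\prod_i\chi(Q_i\xi)$ if $\xi$ meets at most $d$ groups;
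3. $\chi=1$ on $N$.

Fix $m$, and let $a=\sum_ia_i$ with $a_i\in K_{mi}$. This vector meets at most $d-\dim N_m$ groups. By properties 1 and 3,
$$\chi(a+\eta)=\chi(a+P_m\eta),\qquad\eta\in N. \tag{3}$$

For any $i$, the spaces $P_mQ_{i'}N$ with $i'\ne i$ span $N_m$. Indeed, a vector of $N_m$ orthogonal to all of them lies in $V_i$, and so is zero. Choose a basis of $N_m$ from these spaces. Then every $u\in N_m$ equals $P_m\eta$ for some $\eta\in N$ that avoids group $i$ and meets at most $\dim N_m$ groups.

With this $\eta$, equation (3) and properties 2 and 3 give $\chi(a_i+u)=\chi(a_i+\eta)=\chi(a_i)$. Using (3) again,
$$\chi(a_i+\eta')=\chi(a_i)\quad\text{for every }i\text{ and every }\eta'\in N.$$
The vector $a+\eta$ also meets at most $d$ groups. Therefore
$$\chi(a+u)=\chi(a+\eta)=\prod_{i'}\chi(a_{i'}+Q_{i'}\eta)=\prod_{i'}\chi(a_{i'}).$$

Together with property 1, this shows that $\mathbf g$ and the projections of $\mathbf y$ onto all the $K_{mi}$ are independent. The Gaussian vectors $Q_i\mathbf g$ are independent as well. Group $i$ consists of $Q_i\mathbf g$ and the projections onto $K_{1i},\dots,K_{Mi}$, so the groups are independent. ∎

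We have also shown that $U_m=N_m\oplus\bigoplus_iK_{mi}$ splits source $m$ into independent pieces, the first of which is Gaussian. For an irreducible non-Gaussian source this forces $U_m\subset V_i$ for some $i$, as stated after Theorem 1.

### 4.3 Exponential Tails: Theorem 2(a)

We use the partial derivative method of Nisan and Wigderson [15], with a leading monomial argument as in [16]. The bound is trivial for $L\le3$, so let $L\ge4$ and $b=\lfloor L/2\rfloor\ge2$.

Let $\Psi=\sum_m\Psi_m$ be the cgf of $\mathbf y$, split by sources. The power series $R(\zeta)=\Psi(\zeta)-\sum_i\Psi(Q_i\zeta)$ is nonzero, and it vanishes whenever some $Q_i\zeta=0$. So each of its monomials contains a variable from every group.

Take a nonzero homogeneous part $R_r$ and its lexicographically largest monomial. Select from this monomial one variable in each group. Differentiating $R_r$ once in each of $b$ selected variables gives $\binom Lb$ polynomials. Their leading monomials are distinct, so they are linearly independent.

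These derivatives annihilate every $\Psi(Q_i\zeta)$. The degree $r$ part of $\Psi_m$ is a polynomial in at most $d$ linear forms, so its derivatives of order $b$ span a space of dimension at most $\binom{b+d-1}{d-1}$. Hence
$$\frac{2^L}{L+1}\le\binom Lb\le M\binom{b+d-1}{d-1}\le M(L+1)^{d-1}.\qquad∎$$

Applying (a) to a minimal dependent family of groups gives the upper bound in the last sentence of Theorem 2. Part (b) gives the lower bound.

### 4.4 One More Coordinate: Theorem 3(b)

It suffices to show that each group is independent of all the others taken together, so assume $L=2$. Mixed cumulants of order $2$ vanish by hypothesis.

Fix $r\ge3$. Let $p$ and $p_m$ be the degree $r$ parts of the cgfs of $\mathbf y$ and $\mathbf s^m$, so that $p(\zeta)=\sum_mp_m(\mathbf B_m^T\zeta)$. Let $a\in V_1$ and $b\in V_2$. The *weight* of a vector is its number of nonzero entries.

The polynomial $p(a+b)-p(a)-p(b)$ vanishes when $a+b$ has weight at most $d+1$. Its gradient therefore vanishes at weight at most $d$:
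$$\nabla p(a+b)=Q_1\nabla p(a)+Q_2\nabla p(b).$$
The cases $b=0$ and $a=0$ show that $Q_1$ and $Q_2$ may be omitted here.

Now $\nabla p(\zeta)=\sum_m\mathbf B_m\nabla p_m(\mathbf B_m^T\zeta)$ and $\mathbf B$ is invertible, so the identity holds source by source. Fix $m$ and put $x=\mathbf B_m^Ta$, $x'=\mathbf B_m^Tb$. Replacing $b$ by $\tau b$ gives
$$\nabla p_m(x+\tau x')=\nabla p_m(x)+\tau^{r-1}\nabla p_m(x').$$
The coefficient of $\tau$ yields $\nabla^2p_m(x)x'=0$. Euler's identity and integration in $\tau$ then give, whenever $a+b$ has weight at most $d$,
$$\langle\nabla p_m(x),x'\rangle=0,\qquad p_m(x+x')=p_m(x)+p_m(x'). \tag{4}$$

Let $X=\mathbf B_m^TV_1$ and $X'=\mathbf B_m^TV_2$, so that $X+X'=\mathbb R^{d_m}$. By linearity in $x'$, the first identity shows that $\nabla p_m(x)\perp X'$ if $a$ has weight at most $d-1$. The same holds with the groups exchanged. We now extend the second identity to all $x\in X$ and $x'\in X'$.

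*Case 1: one of $X,X'$ has dimension less than $d$, say $X$.* Every $x\in X$ comes from some $a$ of weight at most $\dim X\le d-1$. So $p_m|_X$ is invariant under translations by $X\cap X'$.

Choose a complement $Y$ of $X$ spanned by vectors $\mathbf B_m^T\mathbf 1_j$ with $j\in G_2$. Since $\dim X+\dim Y\le d$, (4) holds on $X\times Y$. Write $x'=u+w$ with $u\in X\cap X'$ and $w\in Y$. Then
$$p_m(x+x')=p_m(x+u)+p_m(w)=p_m(x)+p_m(w).$$
Setting $x=0$ shows that $p_m(w)=p_m(x')$.

*Case 2: $X=X'=\mathbb R^d$.* Now $\nabla p_m$, and hence $p_m$, vanishes at the image of any $a$ or $b$ of weight at most $d-1$. There is a basis consisting of $d-1$ vectors $\mathbf B_m^T\mathbf 1_j$ with $j\in G_1$ and one with $j\in G_2$. Since $d-1\ge1$, (4) gives $p_m=0$.

Summing over $m$ gives $p(a+b)=p(a)+p(b)$ for all $a,b$. So all mixed cumulants vanish. ∎

## 5. Worst-Case Studies

### 5.1 Test Sources

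**All-$k$-independent sources: sharpness in Theorems 1 and 3(a).** For $d\ge3$, take $d-1$ independent fair bits and their sum modulo $2$, a binary version of the source in [2]. For $d=2$, take a uniform point of a disc. Center and scale the source, and let each coordinate be a group. The model satisfies (I) and every (T$_\alpha$). Its groups are $(d-1)$-wise independent but not independent.

**Two-ray sources: Theorem 2(b).** Let $X$ be standard exponential, with cgf $h(a)=-\log(1-a)$. Let a planar source equal $(0,X)$ with probability $\lambda$ and $(X,0)$ otherwise. Its mgf is $\frac{\lambda}{1-b}+\frac{1-\lambda}{1-a}$, so its cgf is
$$h(a)+h(b)-h\big(\lambda a+(1-\lambda)b\big). \tag{5}$$
This is a form of the classical lack-of-memory property: up to scaling, the source is what remains of two independent exponentials after their minimum is subtracted. The negative term in (5) will produce the cancellations.

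For nonempty $T\subset\{1,\dots,L\}$, put $\zeta_T=\sum_{j\in T}\zeta_j$. Add the following independent sources to the mixture.

- If $|T|$ is even, add one exponential source to all outputs in $T$. It contributes $h(\zeta_T)$ to the cgf.
- If $T=\{j_1,\dots,j_r\}$ with $r$ odd, put $\ell_\nu=\frac r\nu(\zeta_{j_1}+\dots+\zeta_{j_\nu})$. For $\nu=1,\dots,r-1$, add a source (5) with $\lambda=\nu/(\nu+1)$, mixed so that $a=\ell_\nu$ and $b=r\zeta_{j_{\nu+1}}$. Then $\lambda a+(1-\lambda)b=\ell_{\nu+1}$. The contributions telescope to $\sum_{j\in T}h(r\zeta_j)-h(\zeta_T)$.

The number of sources is $(2^{L-1}-1)+(L2^{L-2}-2^{L-1})=L2^{L-2}-1$. For suitable univariate functions $f_j$, the cgf of the outputs is
$$\sum_{j=1}^Lf_j(\zeta_j)+\sum_{T}(-1)^{|T|}h(\zeta_T).$$
The alternating sum vanishes whenever some $\zeta_j=0$, so any $L-1$ outputs are independent. Its derivative $\partial_1\cdots\partial_L$ at $0$ is $(-1)^L(L-1)!\ne0$, so the $L$ outputs are dependent. ∎

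For $L=3$, two planar and three scalar sources already give outputs that are pairwise independent but dependent.

**Twin Laplace sources: sharpness in Theorem 3(b).** On $\mathbb R^d$, let $f(x)=2^{-d}e^{-\|x\|_1}$, and let $\mu$ be the signed measure $(\frac12\delta_{-1}+\frac12\delta_1-\delta_0)^{\otimes d}$. Then $|\mu|*f\le(1+e)^df$. For $0<\varepsilon<(1+e)^{-d}\log2$, the functions
$$f_\pm=\sum_{r\ge0}\frac{(\pm\varepsilon)^r}{r!}\,\mu^{*r}*f$$
lie between $0$ and $2f$ and integrate to $1$. So they are densities satisfying (T$_1$). Their characteristic functions are
$$e^{\pm\varepsilon\omega(\xi)}\prod_{j=1}^d\frac1{1+\xi_j^2},\qquad\omega(\xi)=\prod_{j=1}^d(\cos\xi_j-1).$$
Both have mean zero and covariance $2\mathbf I$.

Take independent sources $\mathbf u\sim f_+$ and $\mathbf u'\sim f_-$, and form the $d$ groups $\mathbf y^j=(u_j+u_j',\,u_j-u_j')$. After rescaling, (I) holds. In the characteristic function of $(\mathbf u,\mathbf u')$ at $(\xi,\xi')$, the only factor that couples the groups is $e^{\varepsilon(\omega(\xi)-\omega(\xi'))}$.

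A set of at most $d$ outputs either misses some group $j$ or contains exactly one output from every group. In the first case $\xi_j=\xi_j'=0$. In the second, $\xi_j'=\pm\xi_j$ for all $j$. Either way the coupling factor is $1$, so the groups are independent on $d$ coordinates. They are not independent, because $u_j$ is a function of $\mathbf y^j$ and $u_1,\dots,u_d$ are dependent. ∎

### 5.2 Results and Discussion

Table 1: *Worst-case number of groups, or of coordinates, that must be examined together. A dash marks a case not treated here.*

| Mixing | Sources | Groups | Coordinates |
|---|---|---|---|
| invertible | finite variance | $d$ | – |
| invertible | (T$_1$) | $d$ | $d+1$ |
| arbitrary | (T$_\alpha$), $\alpha>1+1/d$ | $d$ | $d$ |
| arbitrary | (T$_\alpha$), $1<\alpha\le1+1/d$ | $d$ | – |
| arbitrary | (T$_1$) | $\log_2M+O_d(\log\log M)$ | – |

- Counted in groups, the all-$k$-independent source is a worst case in the setting of [1]. Invertible mixing cannot hide a dependence more deeply.
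- For bounded sources, such as the four databases of [1], marginals of dimension $d$ decide whether a proposed grouping is independent. This is the dimension in which the cost of [1] already estimates entropies.
- Corollary 4 does not use the Separation Theorem of [1] or its entropy condition. Applied to the ICA outputs, it shows whether any permutation solves the ISA task: a grouping does so exactly when its groups are unions of the returned components.
- All results concern exact laws, and we prove no finite-sample bounds. We do not know whether the exponent $1+1/d$ in Theorem 3(a) is optimal.
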